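\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}

\title{Collusion-Proof Values of Trust Games:\\ A Fixed-Point Construction and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the trust game of a weighted directed graph, players report the weights of their own outgoing edges, and two players suffice to manipulate the Shapley value, the Banzhaf value and the core allocation. We study how closely these values can be approximated by a \emph{collusion-proof} rule, under which no coalition of any size can strictly raise the scores of all its members. If the edge set is fixed and each of the $n$ players distributes at most one unit of trust, an anonymous, continuous, polynomial-time collusion-proof rule attains additive error $O(\sqrt n)$. On the complete edge set this order is optimal among symmetric rules, even if only pairs can collude. In the same setting, if no coalition may raise its lowest score, the optimal one-sided error for the core allocation is $\sqrt{2n}+O(1)$, with or without symmetry. The construction extends beyond trust games. Every rule that divides at most one unit into nonnegative shares, and in which one report moves each share by at most $\varepsilon$, is within $8\sqrt\varepsilon$ of a collusion-proof rule, and the exponent is optimal. Our rules do not distribute the whole worth of the grand coalition. We show that on the complete edge set no symmetric collusion-proof rule does.
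\end{abstract}

\section{Introduction}

We construct trust scores that no coalition can manipulate, and we determine how much accuracy this costs. The setting is the trust game of Bandhana, Kroupa and Garc\'ia~\cite{BKG}, in which $n$ players evaluate one another and a solution concept turns the evaluations into global scores. Ryz\'ak and Kroupa~\cite{RK} computed the Shapley and Banzhaf values of this game and showed that its core is a single point. They left open the design of rules that resist manipulation by players or coalitions while retaining the fairness of the Shapley value.

Coalitions are the difficult part of this problem. One player is neutralized by computing her score without her report. Two players, however, can raise each other's scores, and a symmetric rule cannot decide in advance which of them to ignore.

Our construction lets the scores make this decision. The report of each player is discounted according to her own value in the discounted network, and she receives a positive score only if her report is discounted completely. When this circular definition has a unique solution, no coalition can raise even the lowest score among its members.

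We obtain four results. The first three assume that each player distributes at most one unit of trust, so that a single value can still be of order $n$. The second and third also assume that every player may evaluate every other player.

First, for every fixed edge set, the Shapley value, the Banzhaf value and the core allocation are within $O(\sqrt n)$ of an anonymous, continuous, polynomial-time collusion-proof rule (Theorem~\ref{thm:main}).

Second, every symmetric rule that resists coalitions of size at most two has error $\Omega(\sqrt n)$. For the core allocation we find the trade-off between individual and total error. If no player is overrated and each may be underrated by $T>1$, then the least total further shortfall is $n/(T+1)$, up to an additive $T+1$, and our rule attains this bound (Theorem~\ref{thm:lower}).

Third, among all rules in which no coalition can raise its lowest score, symmetric or not, the optimal one-sided error for the core allocation is $\sqrt{2n}+O(1)$ (Theorem~\ref{thm:external}).

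Finally, the phenomenon does not depend on the trust game. Every nonnegative score that one report changes by at most $1$ can be made collusion-proof, with an error at most $16$ times the $h$-index of the score vector (Theorem~\ref{thm:general}). For rules that divide one unit with influence $\varepsilon$, this gives the optimal order $\sqrt\varepsilon$, whatever the number of players.

\paragraph{Related work}
Impartiality, the requirement that no player affects her own outcome, was introduced by de Clippel, Moulin and Tideman~\cite{CMT}. Holzman and Moulin~\cite{HM} and Alon et al.~\cite{AFPT} studied it for the selection of winners. For coalitions, Alon et al.\ proved a negative result: no randomized group-strategyproof mechanism selecting $k$ vertices has multiplicative approximation ratio better than $(n-1)/k$. Their argument with two mutually supporting players is the source of Lemma~\ref{lem:pairs}(a). Additive guarantees were proposed by Caragiannis, Christodoulou and Protopapas~\cite{CCP}.

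The closest work is that of Cembrano, Fischer, Hannon and Klimm~\cite{CFHK}. In unweighted graphs with out-degrees at most $B$, their impartial mechanism selects at most one vertex and has additive guarantee $O(\sqrt{Bn})$. We owe to them the idea of deleting the votes of highly rated players. A triangular count similar to that of Section~\ref{sec:external} also appears in their analysis. We replace their sequential deletion by a fixed point, which handles all coalitions, whole score vectors and nonlinear values, and we prove matching lower bounds for our problem. For the core allocation, our fixed-point equation has the form of the equilibrium condition in the network games of Bramoull\'e, Kranton and D'Amours~\cite{BKD}. Normalizing the outgoing trust of each player is standard in reputation systems such as EigenTrust~\cite{KSG}.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:values} constructs the rules. Sections~\ref{sec:symmetric} and~\ref{sec:external} determine the optimal error, Section~\ref{sec:general} treats general scores, and Section~\ref{sec:conclusion} lists what remains open.

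\section{Trust Game and Collusion}\label{sec:model}

Let $N$ be a set of $n\ge4$ players and let $E$ be a fixed set of directed edges without loops. Unless stated otherwise, $E$ is \emph{complete}, that is, it contains all ordered pairs of distinct players. A \emph{profile} $a$ assigns a weight $a_{ji}\in[0,1]$ to each edge $(j,i)$, and we put $a_{ji}=0$ for the other pairs. Player $j$ reports the row $a_j=(a_{ji})_{i\in N}$. We write $\A_B$ for the set of profiles whose row sums are at most $B$, and $x_+=\max\{x,0\}$.

\begin{definition}[Trust game \cite{BKG,RK}]
The trust game of a profile $a$ is
\[
v(S)=\sum_{i,j\in S}a_{ji}+\sum_{i\in S}\ \min_{j\notin S:\,(j,i)\in E}a_{ji},\qquad S\subseteq N,
\]
where an empty minimum is $0$.
\end{definition}

We denote its Shapley and Banzhaf values by $\phi(a)$ and $\beta(a)$. By~\cite[Section~5]{RK}, its core consists of the single vector $c(a)$ with $c_i(a)=\sum_j a_{ji}$. A \emph{rule} $s$ assigns a score vector $s(a)\in\R^N$ to each profile in its domain.

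\begin{definition}[Resistance to collusion]
Let $K$ range over nonempty coalitions, and let $a,a'$ range over profiles that differ only in the reports of $K$. A rule $s$ is
\begin{itemize}
\item \emph{collusion-proof} if there is always some $i\in K$ with $s_i(a')\le s_i(a)$;
\item \emph{pair-proof} if this holds whenever $|K|\le2$;
\item \emph{externally determined} if always $\min_{i\in K}s_i(a')=\min_{i\in K}s_i(a)$.
\end{itemize}
\end{definition}

An externally determined rule is collusion-proof, and hence pair-proof. A pair-proof rule is \emph{impartial}: $s_i$ does not depend on $a_i$. Collusion-proofness is group strategyproofness in the sense of~\cite{AFPT}. One cannot also forbid deviations in which some member gains and nobody loses. Under a nonconstant impartial rule, some player can raise the score of another at no cost.

A rule is \emph{anonymous} if it commutes with all relabelings of the players, applied to the edge set as well. It is \emph{symmetric} if $s_i(a)=s_j(a)$ whenever exchanging $i$ and $j$ leaves $a$ unchanged. Our rules for trust games are anonymous, while the lower bounds use at most the weaker requirement of symmetry.

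\begin{definition}[Accuracy]
Let $F$ be a target rule, and suppose that $s(a)\le F(a)$ for all $a$. The rule $s$ has \emph{loss at most $L$} for $F$ if $F_i(a)-s_i(a)\le L$ for all $a$ and $i$. It is \emph{$(T,D)$-accurate} for $F$ if
\[
\sum_{i\in N}\bigl(F_i(a)-s_i(a)-T\bigr)_+\le D\qquad\text{for all }a.
\]
\end{definition}

A $(T,D)$-accurate rule has loss at most $T+D$. A common increasing affine transformation of the scores preserves all the incentive and symmetry properties above. Hence a lower bound $L$ on the loss is also a lower bound $L/2$ on the two-sided error $\sup_{a,i}|s_i(a)-F_i(a)|$.

We need two facts about the values. The first follows from the marginal effects computed in~\cite{RK}, which we derive again for completeness.

\begin{lemma}[Sensitivity of the values]\label{lem:sens}
Let $F\in\{c,\phi,\beta\}$. Put $\lambda=1$ for $c$ and $\phi$, and $\lambda=5/4$ for $\beta$.
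\begin{enumerate}[label=(\alph*)]
\item For every edge set, $F$ is linear on each region in which the order of the weights entering each player is fixed. The coefficients of any one weight are nonnegative and sum to at most $\lambda$. Consequently, $F(0)=0$, $F$ is nondecreasing, and $\|F(a)-F(a')\|_1\le\lambda\|a-a'\|_1$.
\item If $E$ is complete, $a\in\A_1$ and $F\in\{\phi,\beta\}$, then $c_i(a)/2\le F_i(a)\le c_i(a)/2+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is clear for $c$. For the other two values, list the in-neighbors $i_1,i_2,\dots$ of $i$ so that the weights $b_i(r)=a_{i_ri}$ are nondecreasing, and put $P_i(r)=\{i,i_1,\dots,i_{r-1}\}$. Let $u_P$ be the unanimity game of $P$. The game $u_{P_i(r)}-u_{P_i(r+1)}$ is the indicator that $i$ is in the coalition and $i_r$ is its first in-neighbor outside. Therefore
\[
v=\sum_{i\in N}\sum_r b_i(r)\bigl(u_{\{i,i_r\}}+u_{P_i(r)}-u_{P_i(r+1)}\bigr).
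\]
In $u_P$, each member of $P$ receives $p_{|P|}$ and the others receive $0$, where $p_r=1/r$ for the Shapley value and $p_r=2^{1-r}$ for the Banzhaf value. Thus the coefficient of $b_i(r)$ is
\[
\tfrac12+p_r-p_{r+1}\ \text{ for } i,\qquad
\tfrac12-p_{r+1}\ \text{ for } i_r,\qquad
p_r-p_{r+1}\ \text{ for each of } i_1,\dots,i_{r-1},
\]
and $0$ for everybody else. These numbers are nonnegative. Their sum is $1$ for $\phi$ and $1+(r-1)2^{-r}\le5/4$ for $\beta$. Every segment splits into finitely many pieces on which the orders are fixed, which proves (a).

The lower bound in (b) follows from the same coefficients. For the upper bound, the edges entering $i$ contribute at most $c_i/2+1$ to $F_i$, and the edges leaving $i$ contribute at most $1/2$. Since $b_j(r)\le c_j/(n-r)$ and $\sum_jc_j\le n$, the other edges contribute at most
\[
\sum_{r=2}^{n-1}\frac{n}{n-r}\,(p_r-p_{r+1}).
\]
We use $(r+1)(n-r)\ge n$. For $\phi$, the summand equals $\frac1{r(r+1)}+\frac1{(r+1)(n-r)}$, so the sum is at most $3/2$. For $\beta$, the sum is at most $\sum_{r\ge2}(r+1)2^{-r}=2$.
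\end{proof}

\section{Collusion-Proof Values}\label{sec:values}

We first isolate the reason why discounting prevents collusion. In the next lemma, $\theta_j$ is the fraction of the report of $j$ that is ignored.

\begin{lemma}[Silent winners]\label{lem:silent}
Let $\widehat F(a,\theta)\in\R_+^N$ be defined for all profiles $a$ and all $\theta\in[0,1]^N$, and suppose that it does not depend on $a_j$ when $\theta_j=1$. Let $\theta(\cdot)\colon\R_+^N\to[0,1]^N$ and $\sigma\colon\R_+^N\to\R_+^N$ be maps such that $\sigma_j(y)>0$ implies $\theta_j(y)=1$. If the equation
\[
y=\widehat F\bigl(a,\theta(y)\bigr)
\]
has a unique solution $y(a)$ for every $a$, then the rule $s(a)=\sigma(y(a))$ is externally determined.
\end{lemma}

\begin{proof}
Let $a$ and $a'$ differ only in the reports of $K$. If $\min_{i\in K}s_i$ vanishes at both profiles, there is nothing to prove. Otherwise we may assume that it is positive at $a$. Then $\theta_j(y(a))=1$ for all $j\in K$, so $y(a)$ also solves the equation for $a'$. By uniqueness, $y(a')=y(a)$, and hence $s(a')=s(a)$.
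\end{proof}

\begin{definition}[Discounted value]
Let $F\in\{c,\phi,\beta\}$, let $\lambda$ be as in Lemma~\ref{lem:sens}, and fix $T>\lambda$. For $a\in\A_1$ and $y\in\R_+^N$, let $a^y$ be the profile with weights $a^y_{ji}=(1-y_j/T)_+\,a_{ji}$ on the same edge set. The \emph{discounted value} is the rule
\begin{equation}\label{eq:rule}
s_i(a)=(y_i-T)_+,\qquad\text{where}\quad y=F(a^y).
\end{equation}
\end{definition}

\begin{theorem}[Collusion-proof values of the trust game]\label{thm:main}
For every fixed edge set, the discounted value is well defined on $\A_1$ and has the following properties.
\begin{enumerate}[label=(\alph*)]
\item It is externally determined, and therefore collusion-proof.
\item It is nonnegative, anonymous and Lipschitz continuous.
\item It is $\bigl(T,\lambda^2n/(T+\lambda)\bigr)$-accurate for $F$.
\item For rational weights and rational $T\ge2\lambda$, it can be computed exactly in polynomial time.
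\end{enumerate}
For $T=\lambda\lfloor\sqrt n\rfloor$, its loss is at most $2\lambda\sqrt n$.
\end{theorem}

\begin{proof}
The row sums of $a$ are at most $1$, so Lemma~\ref{lem:sens} gives
\[
\|F(a^y)-F(a^z)\|_1\le\lambda\|a^y-a^z\|_1\le\frac\lambda T\,\|y-z\|_1 .
\]
Thus $y\mapsto F(a^y)$ is a contraction of $\R_+^N$ and has a unique fixed point $y(a)$. Part (a) is Lemma~\ref{lem:silent} with $\theta_j(y)=\min\{1,y_j/T\}$, where $\widehat F(a,\theta)$ is the value of $F$ after each row $j$ is multiplied by $1-\theta_j$.

Nonnegativity is clear, and anonymity follows from uniqueness. For two profiles we have
\[
\|y(a)-y(a')\|_1\le\lambda\|a-a'\|_1+\frac\lambda T\,\|y(a)-y(a')\|_1,
\]
which proves (b).

For (c), write $y=y(a)$. Since $a^y\le a$, we have $s(a)\le y\le F(a)$. Put $D=\|F(a)-y\|_1$. Then $\|y\|_1=\|F(a)\|_1-D\le\lambda n-D$, and so
\[
D\le\lambda\|a-a^y\|_1\le\frac\lambda T\,\|y\|_1\le\frac\lambda T\,(\lambda n-D).
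\]
Hence $D\le\lambda^2n/(T+\lambda)$. Since $s_i+T\ge y_i$, we have $(F_i-s_i-T)_+\le F_i-y_i$, and (c) follows. For $T=\lambda\lfloor\sqrt n\rfloor$, both $T$ and $D$ are at most $\lambda\sqrt n$, which gives the last claim.

For (d), fix the set $\{j:y_j\ge T\}$ and the orders of the weights of $a^y$ at the solution. The equation in~\eqref{eq:rule} then becomes a linear system $y=g+My$. Its coefficients are rational, with a polynomial bound on their size that does not depend on these choices. By Lemma~\ref{lem:sens}(a), each column of $M$ has $\ell_1$-norm at most $\lambda/T\le1/2$, so the system is nonsingular. Cramer's rule gives a computable bound $Q$, of polynomial bit length, on the denominators of $y$.

Each application of the contraction at least halves the distance to $y$. Starting from $0$, polynomially many iterations, rounded down to polynomially many bits, therefore give a vector at distance less than $1/(2Q^2)$ from $y$. A rational number with denominator at most $Q$ can be recovered from such an approximation in polynomial time by continued fractions~\cite[Section~5.1]{GLS}.
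\end{proof}

\paragraph{Interpretation of the discounted value}
For $F=\phi$, the vector $y$ is the exact Shapley value of a trust game on the original graph. The proof shows that this game retains all but at most $n/(T+1)$ units of the reported weight. A player's score is the amount by which her Shapley value in it exceeds $T$. Players with positive scores have no effect on any score, and the remaining players all receive $0$. A small $T$ distinguishes more players, whereas a large $T$ discards fewer evaluations. We show next that a trade-off of this kind is unavoidable for symmetric rules.

\section{Symmetric Rules}\label{sec:symmetric}

In this section and the next, $E$ is complete. The lower bounds assume no continuity, monotonicity or computability. In particular, they apply to the expected scores of a randomized rule whenever these satisfy the axioms.

We say that $j$ \emph{influences} $i$ at $a$ if some change of the row $a_j$ alone changes $s_i$. Players $i$ and $j$ are \emph{twins} at $a$ if $a_{li}=a_{lj}$ for all $l\notin\{i,j\}$. Twins may submit different reports.

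\begin{lemma}[Influence within pairs]\label{lem:pairs}
Let $s$ be a pair-proof rule on $\A_B$.
\begin{enumerate}[label=(\alph*)]
\item Two players never influence each other at the same profile.
\item If $s$ is symmetric, then no player influences her twin.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix all rows except those of $i$ and $j$. By impartiality, $s_i=f(a_j)$ and $s_j=g(a_i)$ for some functions $f$ and $g$. If both are nonconstant, choose rows with $f(a_j)<f(a_j')$ and $g(a_i)<g(a_i')$. Both players gain by moving from $(a_i,a_j)$ to $(a_i',a_j')$, a contradiction. This proves (a).

Now let $i$ and $j$ be twins. Exchanging the coordinates $i$ and $j$ is a bijection $x\mapsto\bar x$ from the possible rows of $j$ to those of $i$. The profile with $a_j=x$ and $a_i=\bar x$ is unchanged when the two players are exchanged, so $f(x)=g(\bar x)$. Thus $f$ is constant if and only if $g$ is, and by (a) both are constant.
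\end{proof}

Consequently, as long as the members of a coalition remain pairwise twins, they can change their reports one at a time without changing any of their own scores. The next lemma uses this to turn a manipulation by a large coalition into a manipulation by a pair.

\begin{lemma}[Ignored support]\label{lem:ignored}
Let $1\le B<m<n$ be integers, and let $s\le c$ be a symmetric pair-proof rule on $\A_B$. Then there is a profile at which one of the following holds.
\begin{enumerate}[label=(\roman*)]
\item There are $m$ players $i$ with $c_i=Bn/m$ and $s_i\le0$.
\item There is a player $b$ with $c_b=m$ and $s_b\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a coalition $K$ of size $m$ and start from the zero profile, where all scores are at most $0$. One at a time, let the players outside $K$ switch to giving $B/m$ to each member of $K$. By symmetry, the members of $K$ have a common score at every stage.

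\emph{Case 1: the common score never changes.}
After the last outsider has switched, let the members of $K$ switch, one at a time, to giving $B/(m-1)$ to each other member. They remain pairwise twins, so their scores do not change. At the end each of them receives $B(n-m)/m+B=Bn/m$, which is (i).

\emph{Case 2: the switch of some outsider $b$ changes the common score.}
Let $a$ and $a'$ be the profiles before and after this switch, and let $\alpha\ne\alpha'$ be the two common scores. Nobody gives weight to $b$, so $s_b(a)\le0$.

Let the members of $K$ switch, one at a time, to giving weight $1$ to $b$. Performing these switches from $a$ and from $a'$ produces two sequences of profiles whose corresponding terms differ only in the row of $b$. In both sequences the members of $K$ remain pairwise twins. Their scores therefore stay equal to $\alpha$ in the first sequence and to $\alpha'$ in the second.

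It follows that $b$ influences every member of $K$ at every profile of the first sequence. By Lemma~\ref{lem:pairs}(a), no member of $K$ influences $b$ at these profiles. Hence $s_b$ is constant along the first sequence, and its last profile satisfies (ii).
\end{proof}

\begin{theorem}[Square-root law]\label{thm:lower}
Let $E$ be complete.
\begin{enumerate}[label=(\alph*)]
\item For every integer $1\le B\le n-3$, every symmetric pair-proof rule on $\A_B$ has loss at least $\lfloor\sqrt{Bn}\rfloor$ for $c$. Some anonymous collusion-proof rule has loss at most $2\sqrt{Bn}$.
\item Every symmetric pair-proof rule on $\A_1$ has loss at least $\frac12\lfloor\sqrt n\rfloor-4$ for $\phi$ and for $\beta$.
\item Let $T>1$. If a symmetric pair-proof rule on $\A_1$ is $(T,D)$-accurate for $c$, then
\[
D\ge\frac n{T+1}-(T+1).
\]
The discounted value is $(T,D)$-accurate for $c$ with $D=n/(T+1)$.
\end{enumerate}
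\end{theorem}

\begin{proof}
(a) Put $m=\lfloor\sqrt{Bn}\rfloor$. Since $Bn\ge B(B+3)\ge(B+1)^2$, we have $B<m<n$. By Lemma~\ref{lem:ignored}, the loss is at least $\min\{Bn/m,m\}=m$.

For the upper bound, apply the discounted value with $F=c$ and $T=\sqrt{n/B}$ to the profile $a/B$, and multiply the scores by $B$. If $y$ is the fixed point for $a/B$, then $a_{ji}\le1$ and $\|y\|_1\le n$ give
\[
0\le c_i(a)-By_i=\sum_j\min\{1,y_j/T\}\,a_{ji}\le n/T.
\]
The loss is therefore at most $BT+n/T=2\sqrt{Bn}$.

(b) If $s$ has loss at most $L$ for $\phi$ or $\beta$, then $2s-8$ has loss at most $2L+8$ for $c$, by Lemma~\ref{lem:sens}(b). Now apply (a).

(c) We may assume $n>(T+1)^2$, since otherwise the bound is trivial. Then $m=\lfloor(n+T)/(T+1)\rfloor$ satisfies $2\le m<n$. Lemma~\ref{lem:ignored} and the inequality $m(T+1)\le n+T$ give
\[
D\ge\min\{n-mT,\ m-T\}=m-T\ge\frac n{T+1}-1-T.
\]
The last assertion is Theorem~\ref{thm:main}(c).
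\end{proof}

Thus a symmetric collusion-proof rule can approximate the core allocation with error $o(n)$ exactly when $B=o(n)$. Moreover, protection against all coalitions costs at most a constant factor more than protection against pairs. The twin argument also explains why our rules leave part of $v(N)$ undistributed.

\begin{corollary}[Efficiency is impossible]
No symmetric pair-proof rule on $\A_1$ satisfies $\sum_is_i(a)=v(N)$ at every profile.
\end{corollary}

\begin{proof}
Start from the zero profile and let the players switch, one at a time, to giving $1/(n-1)$ to everybody else. All players remain pairwise twins, so no score changes. However, $v(N)$ grows from $0$ to $n$.
\end{proof}

\section{Externally Determined Rules}\label{sec:external}

For externally determined rules we can drop symmetry and find the optimal loss up to an additive constant. The upper bound uses a different rule, for which we claim neither continuity nor a polynomial-time algorithm.

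\begin{theorem}[Optimal loss]\label{thm:external}
Let $E$ be complete and let $q$ be the least positive integer with $q(q+1)/2>n$. Every externally determined rule on $\A_1$ has loss at least $q-2$ for $c$, and some anonymous externally determined rule has loss at most $q$. Hence the optimal loss of such rules is $\sqrt{2n}+O(1)$ for $c$, and $\sqrt{n/2}+O(1)$ for $\phi$ and $\beta$.
\end{theorem}

\begin{proof}
\emph{Lower bound.}
Put $r=q-2$ and suppose that $s$ has loss less than $r$. Then $c_i\ge r$ implies $s_i>0$, and $c_i=0$ implies $s_i\le0$. Choose players $x_0,\dots,x_r$. Let $a$ be a profile in which they report zero rows, and $x_t$ receives weight $1$ from exactly $r-t$ further players and nothing else. This uses $(r+1)(r+2)/2=q(q-1)/2\le n$ players.

We show by induction that every $x_t$ has a positive score at $a$. This holds for $x_0$. Suppose that it holds for $x_0,\dots,x_{t-1}$, and let these players switch to giving weight $1$ to $x_t$. Their lowest score is unchanged, so their scores remain positive. Player $x_t$ now receives $r$, so her score is positive too. The lowest score in $\{x_0,\dots,x_t\}$ is thus positive at the new profile, and hence also at $a$. For $t=r$ this contradicts $c_{x_r}(a)=0$.

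\emph{Upper bound.}
Fix a profile and a real number $T\ge q$. For a coalition $I$, let
\[
\delta_j(I)=\Bigl(T-\sum_{l\notin I}a_{lj}\Bigr)_+
\]
be the amount by which the support of $j$ from outside $I$ falls short of $T$. For any two coalitions $U$ and $I$,
\begin{equation}\label{eq:deficit}
\delta_j(U)\le\delta_j(I)+\sum_{l\in U\setminus I}a_{lj}.
\end{equation}
Call $I$ \emph{$T$-admissible} if $|I|<q$ and
\begin{align}
\delta_j(I)&\le|I|-1\quad\text{for all }j\in I,\label{eq:adm1}\\
\sum_{j\in I}\delta_j(I)&\le|I|(|I|+1)/2.\label{eq:adm2}
\end{align}
The empty coalition is admissible. No coalition of size $q$ satisfies~\eqref{eq:adm2}: the outsiders supply at most $n-q$, so the sum is at least $q^2-(n-q)>q(q+1)/2$.

We claim that the union of two admissible coalitions $I$ and $J$ is admissible. Let $m=|I|\ge|J|=k$, and assume that $e=|J\setminus I|\ge1$. Condition~\eqref{eq:adm1} for $I\cup J$ follows from~\eqref{eq:deficit}.

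The total weight reported by $I\setminus J$ is at most $m-k+e\le e(m-k+1)$. For each $1\le d\le e$, we can therefore choose a set $X\subseteq J\setminus I$ of size $d$ that receives at most $d(m-k+1)$ from $I\setminus J$. Put $U=I\cup X$. Applying~\eqref{eq:deficit} with $I$ to the members of $I$, and with $J$ to the members of $X$, we obtain
\begin{align*}
\sum_{j\in U}\delta_j(U)&\le\frac{m(m+1)}2+d+d(k-1)+d(m-k+1)\\
&=\frac{m(m+1)}2+d(m+1)\le\frac{(m+d)(m+d+1)}2 .
\end{align*}
Thus~\eqref{eq:adm2} holds for $I\cup J$, and for some coalition of every size between $m$ and $|I\cup J|$. Since $m<q$ and size $q$ is impossible, $|I\cup J|<q$. This proves the claim.

Hence there is a largest $T$-admissible coalition $I_T(a)$, and it can only shrink as $T$ grows. With the convention $\sup\emptyset=0$, define the anonymous rule
\[
s_i(a)=\sup\{T-q:\ T\ge q,\ i\in I_T(a)\}.
\]
Let $a$ and $a'$ differ only in the reports of $K$, and suppose that $K\subseteq I_T(a)$. Admissibility of a coalition depends only on the reports of its outsiders. So $I_T(a)$ is admissible at $a'$, and $K\subseteq I_T(a')$. Therefore
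\[
\min_{i\in K}s_i(a)=\sup\{T-q:\ T\ge q,\ K\subseteq I_T(a)\}
\]
does not depend on the reports of $K$, and $s$ is externally determined.

If $i\in I_T(a)$, then~\eqref{eq:adm1} gives $c_i\ge T-q$. Hence $s_i\le c_i$. If $c_i\ge q$, then $\{i\}$ is $c_i$-admissible, so $s_i\ge c_i-q$. The last inequality is trivial when $c_i<q$. The loss is thus at most $q$.

Finally, $|q-\sqrt{2n}|<1$. By Lemma~\ref{lem:sens}(b), the rule $s/2$ has loss at most $q/2+4$ for $\phi$ and $\beta$. The lower bound transfers to these values as in Theorem~\ref{thm:lower}(b).
\end{proof}

\section{Rules with Bounded Influence}\label{sec:general}

We now remove the budget and the graph. Let $N$ be any finite set of players, and let each player choose her report from an arbitrary nonempty set. A rule $F$ has \emph{influence at most $\varepsilon$} if changing one report changes each coordinate of $F$ by at most $\varepsilon$. Following Hirsch~\cite{H}, the \emph{$h$-index} $h(x)$ of $x\in\R_+^N$ is the largest real $r\ge0$ such that at least $r$ coordinates of $x$ are at least $r$.

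To obtain an error that adapts to the profile, we make the threshold part of the fixed point. Write $\langle u\rangle=\min\{1,u_+\}$. For $y\in\R_+^N\setminus\{0\}$, let $t(y)$ be the positive solution of
\begin{equation}\label{eq:threshold}
\sum_{j\in N}\Bigl\langle\frac{y_j}t-1\Bigr\rangle=\frac t5,
\end{equation}
and put $\theta_j(y)=\langle y_j/t(y)-2\rangle$. The solution exists and is unique, because the left-hand side is continuous and nonincreasing in $t$, is at least $1$ for small $t$, and vanishes for $t\ge\|y\|_\infty$. We put $t(0)=0$ and $\theta(0)=0$. By~\eqref{eq:threshold}, with $t=t(y)$,
\begin{equation}\label{eq:count}
\|\theta(y)\|_1\le|\{j:y_j>2t\}|\le t/5\le|\{j:y_j>t\}|.
\end{equation}

\begin{lemma}[Adaptive discount]\label{lem:adaptive}
For all $y,z\in\R_+^N$ we have $\|\theta(y)-\theta(z)\|_1\le\frac45\|y-z\|_\infty$.
\end{lemma}

\begin{proof}
If $z=0$, the claim follows from~\eqref{eq:count} and $t(y)\le\|y\|_\infty$. The case $y=0$ is the same. Let $y,z\ne0$, and assume that $\eta=\|y-z\|_\infty>0$. For $t=t(y)$,
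\[
\sum_j\Bigl\langle\frac{z_j}{t+\eta}-1\Bigr\rangle
\le\sum_j\Bigl\langle\frac{y_j-t}{t+\eta}\Bigr\rangle\le\frac t5<\frac{t+\eta}5 .
\]
Hence $t(z)\le t(y)+\eta$. By symmetry, $t(\cdot)$ is $1$-Lipschitz in the maximum norm.

Parametrize the segment from $y$ to $z$ by $[0,1]$. The segment avoids $0$, so $t$ is bounded away from zero on it, and each $\theta_j$ is Lipschitz along it. At almost every point $x$ of the segment, the derivative of $\theta_j$ vanishes unless $2<x_j/t<3$. In that case its absolute value is at most
\[
\frac\eta t+\frac{x_j\,\eta}{t^2}\le\frac{4\eta}t .
\]
By~\eqref{eq:count}, there are at most $t/5$ such indices. The derivative of $\theta$ thus has $\ell_1$-norm at most $4\eta/5$ almost everywhere. Integrating proves the lemma.
\end{proof}

\begin{theorem}[Collusion-proof approximation of general scores]\label{thm:general}
Let $F$ be a nonnegative rule with influence at most $1$. There is a nonnegative externally determined rule $s$ such that, at every profile $a$,
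\[
\|s(a)-F(a)\|_\infty\le\min\Bigl\{16\,h\bigl(F(a)\bigr),\ 8\sqrt{\|F(a)\|_1}\Bigr\}
\]
and $\|s(a)\|_1\le\sup_{a'}\|F(a')\|_1$.
\end{theorem}

\begin{proof}
Fix a default report for each player. Let $\widehat F(a,\theta)$ be the expectation of $F$ when each report $a_j$ is independently replaced by the default with probability $\theta_j$. This is a multilinear extension in the sense of Owen~\cite{O}. It satisfies $\widehat F(a,0)=F(a)$, and it does not depend on $a_j$ when $\theta_j=1$. Each partial derivative in $\theta$ is an expected difference between the values of $F$ at two profiles that differ in one report. Therefore
\begin{equation}\label{eq:multi}
\|\widehat F(a,\theta)-\widehat F(a,\theta')\|_\infty\le\|\theta-\theta'\|_1 .
\end{equation}
By Lemma~\ref{lem:adaptive}, the map $y\mapsto\widehat F(a,\theta(y))$ is a contraction of $\R_+^N$ in the maximum norm. Let $y$ be its unique fixed point, let $t=t(y)$, and define
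\[
s_i(a)=(y_i-3t)_+ .
\]
A positive score implies $\theta_i(y)=1$, so $s$ is externally determined by Lemma~\ref{lem:silent}. The bound on $\|s(a)\|_1$ holds because $0\le s(a)\le y$ and $y$ is an average of values of $F$.

By~\eqref{eq:count} and~\eqref{eq:multi}, $\|y-F(a)\|_\infty\le t/5$. Hence $\|s(a)-F(a)\|_\infty\le16t/5$. Moreover, at least $t/5$ players have $y_j>t$, and each of them has $F_j(a)>4t/5$. It follows that $h(F(a))\ge t/5$ and $\|F(a)\|_1\ge4t^2/25$, which gives both bounds.
\end{proof}

The core allocation has influence at most $1$ on the full domain of~\cite{RK}, where the weights in $[0,1]$ are unrestricted. With the zero row as the default, we obtain an anonymous collusion-proof rule whose error is at most $16\,h(c(a))$ and at most $8\sqrt{v(N)}$. It needs no prior bound on the density of the network. For the Shapley value some budget is necessary even for impartiality. On the complete edge set, a player who raises all her weights from $0$ to $1$ at the zero profile gains $(n-1)(\frac12-\frac1n)$.

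\begin{corollary}[Division of one unit]
Let $F$ be a nonnegative rule with influence at most $\varepsilon>0$ whose coordinates always sum to at most $1$. There is a nonnegative collusion-proof rule whose coordinates sum to at most $1$ and differ from those of $F$ by at most $8\sqrt\varepsilon$. For arbitrarily small $\varepsilon$ there is such an $F$ from which every collusion-proof rule, symmetric or not, differs by at least $\sqrt\varepsilon/3$ for some player and profile.
\end{corollary}

\begin{proof}
For the first claim, apply Theorem~\ref{thm:general} to $F/\varepsilon$ and multiply the result by $\varepsilon$.

For the second, take $m\ge2$ players with unrestricted weights in $[0,1]$ on the complete edge set. Put $\varepsilon=1/(m(m-1))$ and $F=\varepsilon c$. When all weights change from $0$ to $1$, every coordinate of $F$ grows by $1/m$. Under a collusion-proof rule some score does not grow. At one of the two profiles the error is therefore at least $1/(2m)\ge\sqrt\varepsilon/3$.
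\end{proof}

\section{Conclusion and future directions}\label{sec:conclusion}

With normalized reports on a fixed edge set, the three solution concepts of the trust game can be protected against coalitions of every size at an additive cost $O(\sqrt n)$. Anonymity, continuity and polynomial-time computation are preserved. On the complete edge set, symmetric rules cannot improve this order and cannot be efficient, even if only pairs collude. The same discounting principle applies to every nonnegative score with bounded influence.

\paragraph{Future Research Directions}
The first question is whether the bound $\Omega(\sqrt n)$ on $\A_1$ holds for all collusion-proof rules. We have proved it for symmetric rules and for externally determined rules, but not for rules that are neither.

The second concerns the leading constant. For symmetric collusion-proof rules on $\A_1$, the optimal loss for the core allocation lies between $\lfloor\sqrt n\rfloor$ and $\sqrt{2n}+1$.

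The third concerns sparse reports. The proof of Lemma~\ref{lem:ignored} lets a player spread her trust over about $\sqrt n$ others. If each player may name only a bounded number of others, symmetric collusion-proof rules might be much more accurate. Such rules could not be externally determined, since the lower bound of Theorem~\ref{thm:external} uses at most one positive weight per player.

\end{document}
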